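# Sample Complexity of Causal Discovery with Peelable Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2023) showed that higher-order cumulants solve a linear non-Gaussian causal model in closed form when its shared components can be peeled off one at a time. We determine how many samples such models require, up to constant factors in the exponent. Suppose that there are $p$ observed variables, peeling takes $h$ rounds, each variable is affected by at most $s$ components, and every nonzero standardized effect is at least $\delta$. The minimax sample size for the causal structure is $(1/\delta)^{\Theta(\min\{h,\log s\})}\log p$. Thus no method has polynomial sample complexity, even for orienting edges with coefficient one. On the other hand, errors need only compound for $\log s$ rounds, and a self-correcting algorithm attains this rate. For the coefficients of unit-variance latent variables, the minimax sample size is $(1/\delta)^{\Theta(h)}\log p$. In particular, there are bounded-degree models whose structure takes $O(\log p)$ samples and whose coefficients take $2^{\Omega(p)}$.

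## 1. Introduction

Unmeasured common causes distort the dependence among measured variables. In the latent-variable linear non-Gaussian acyclic model (lvLiNGAM), overcomplete independent component analysis (OICA) can often undo this distortion (Hoyer et al., 2008; Salehkaleybar et al., 2020). Cai et al. (2023) replace OICA by a peeling procedure. They find variables that share exactly one component, called a *One-Latent-Component structure*. They compute its coefficients from cumulants, remove it by *surrogate regression*, and repeat. Their guarantee is asymptotic. We ask for the best finite-sample guarantee that any method can have on such models.

Later cumulant methods identify more graphs (Chen et al., 2024; Schkoda et al., 2024; Chen et al., 2025), and Cai and Hara (2026) modify the recursion to reduce error propagation. These works concern identification and consistency. Peeling is also used for noisy-or networks, where errors grow with its depth (Halpern and Sontag, 2013; Jernite et al., 2013). Finite-sample bounds for OICA depend on a singular value of the tensorized mixing matrix, which is assumed large or bounded after a random perturbation (Goyal et al., 2014; Bhaskara et al., 2014). The exponential lower bounds of Anderson et al. (2014) and Xiao et al. (2026) crowd many columns into a fixed dimension, where peeling is impossible. None of these results determines the cost of a peelable model.

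We show that the cost depends on what is estimated.

| Target | Minimax sample size |
|---|---|
| Causal structure, including the latent variables | $(1/\delta)^{\Theta(\min\{h,\log s\})}\log p$ |
| Coefficients of unit-variance latent variables | $(1/\delta)^{\Theta(h)}\log p$ |

Since $s\le\delta^{-2}$, the worst case of the first row is $\exp(\Theta(\log^2(1/\delta)))\log p$.

The lower bound for the structure hides the direction of an edge behind a tree of latent variables. Each level of the tree cancels almost all the evidence left by the previous level. The upper bound isolates each component with a quartic polynomial instead of a linear regression. Regression weights can grow exponentially with $h$, whereas the coefficients of these polynomials grow only quasi-polynomially.

Section 2 gives the stability bound behind this difference. Section 3 defines the model and presents the algorithm. Section 4 constructs the hard instances. Sections 5 and 6 discuss limitations and conclude. All proofs are in the Appendix.

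## 2. Stable Solution to OICA in Specific Cases

Let $\mathbf X=\mathbf A\mathbf S$, where $\mathbf X\in\mathbb R^p$, the components $S_j$ are independent, and $a_j$ is the $j$th column of $\mathbf A$. A *form* is a homogeneous polynomial on $\mathbb R^p$. We write $\|f\|$ for the sum of the absolute values of its coefficients, so $\|fg\|\le\|f\|\|g\|$.

**Definition 2.1 (Anchored cumulant).** For an index $u$ and an order $k\ge10$, let $\mathcal C_{u,k}$ be the linear map on forms of degree at most nine that sends $x_{i_1}\cdots x_{i_r}$ to the $k$th-order cumulant $\mathrm{cum}(X_{i_1},\dots,X_{i_r},X_u,\dots,X_u)$.

Put $J_u=\{l:A_{ul}\ne0\}$. Multilinearity and independence give

$$
\mathcal C_{u,k}(f)=\sum_{l\in J_u}c_l f(z_l),\qquad c_l=\mathrm{cum}_k(S_l)A_{ul}^k,\qquad z_l=a_l/A_{ul}. \tag{1}
$$

A form that vanishes at $a_l$ therefore removes $S_l$. Surrogate regression uses linear forms for this purpose, and they can be very unstable.

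**Example 1.** Take observed variables $X_1,X_2,X_3,Z_1,\dots,Z_n$, each with its own noise and with no edges among them. Let $e_t$ be the coordinate vector of $Z_t$, let $q_0$ be the indicator of $\{X_1,X_2,X_3\}$, and put $q_t=q_{t-1}+e_t$. The latent variables $L_0,\dots,L_n$ have columns

$$
a_0=q_0,\qquad a_t=q_{t-1}+e_t/4 .
$$

Only $L_n$ confounds $Z_n$. Once it is removed, only $L_{n-1}$ confounds $Z_{n-1}$, and so on.

Consider a linear combination that keeps $L_0$ with coefficient one and removes $L_1,\dots,L_n$. Its weights $\omega_t$ on $Z_t$ satisfy $1+\omega_1+\dots+\omega_{t-1}+\omega_t/4=0$, so $\omega_t=-4(-3)^{t-1}$. If all components have equal variance, $L_0$ accounts for at most a fraction $9^{-n}$ of the variance of this residual.

The instability comes from inverting a triangular matrix. Using the matrix on both sides of a diagonal matrix removes most of it.

**Theorem 2.2.** Let $T$ be an $n\times n$ lower triangular matrix with $|T_{ij}|\le1$ and $|T_{ii}|\ge\theta>0$. Suppose that its indices split into $r$ consecutive groups, on each of which $T$ is diagonal. Then, for every $c\in\mathbb R^n$,

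$$
\max_j|c_j|\le (2n/\theta)^{2\min\{r,\,1+\ln n\}}\max_{a,b}\big|(T\,\mathrm{diag}(c)\,T^\top)_{ab}\big|.
$$

The proof adapts the determinant argument of Wilkinson (1961) and Foster (1997) for growth in Gaussian elimination. Shah and Urschel (2026) showed that quasi-polynomial growth does occur there. A statistical lower bound has to control the whole distribution, so Section 4 uses a separate construction. Wigderson and Yehudayoff (2016) obtained a similar improvement from exponential to quasi-polynomial cost in population recovery.

## 3. Estimation of Peelable lvLiNGAM

### 3.1 Peelable lvLiNGAM

We write the canonical lvLiNGAM as

$$
\mathbf X=\mathbf B\mathbf X+\boldsymbol\Lambda\mathbf L+\boldsymbol\Gamma\mathbf S_{\mathbf X},\qquad \mathbf A=(\mathbf I-\mathbf B)^{-1}[\boldsymbol\Lambda\ \ \boldsymbol\Gamma].
$$

Here $\mathbf B$ is acyclic, $\boldsymbol\Gamma$ is diagonal, and each latent variable has at least two children. The components $\mathbf S=(\mathbf L,\mathbf S_{\mathbf X})$ are independent, centered and of unit variance. Units are chosen so that $\mathrm{Var}(X_i)\le1$. A component *affects* $X_i$ if it has a directed path to $X_i$. We write $\mathrm{Aff}(S_j)$ for the set of indices that $S_j$ affects.

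**Assumption 3.1 (Peelable in $h$ rounds).**
(a) The latent variables can be assigned to rounds $1,\dots,h$ so that each has two distinct children, its *witnesses*, whose other common latent parents all belong to earlier rounds.
(b) No two components affect the same set of observed variables.

**Assumption 3.2 (Strong faithfulness).** If $S_j$ affects $X_i$, then $|A_{ij}|\ge\delta$. Nonzero entries of $\mathbf B$ and $\boldsymbol\Lambda$ have modulus in $[\delta,1/\delta]$. At most $s$ components affect each observed variable.

**Assumption 3.3 (Non-Gaussianity).** Every component satisfies $|\mathrm{cum}_4(S_j)|\ge1/100$ and $\mathbb ES_j^k\le k^{2k}$ for all even $k$.

Call this class $\mathcal M(p,h,s,\delta)$. Since $\sum_jA_{ij}^2\le1$, we may take $s\le\delta^{-2}$. Throughout, $p,s\ge2$, $\delta\le1/2$, and

$$
d=\min\{h,\log_2s\}.
$$

The numbers in Assumption 3.3 affect only absolute constants in the upper bounds. They allow the standardized cubes of Gaussian variables used by Cai et al. (2023). Assumption 3.1 covers every model that can be solved by repeatedly removing One-Latent-Component structures.

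**Proposition 3.4.** Suppose that the components affecting at least two observed variables can be assigned to $h$ rounds with the following property. After earlier rounds are removed, each is the only component shared by some pair of distinct observed variables. Then Assumption 3.1 holds.

Read literally, the pure-set assumption of Cai et al. gives each latent variable a child with no other latent parent. This yields (a) with $h=1$. Their Figure 3 and their Cases 6 and 7 use the wider *nested* condition, in which a child becomes pure after earlier latent variables are removed. This condition allows any $h$.

Let $N_{\rm str}$ be the least sample size at which some estimator recovers the graph, up to relabeling latent variables, with probability at least $2/3$ for every model in the class. Define $N_{\rm coef}$ by also requiring each column of $\boldsymbol\Lambda$, up to sign, with entrywise relative error at most $1/10$.

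### 3.2 Isolation Condition

Products of witness coordinates form a triangular matrix. Theorem 2.2 therefore lets us isolate any component with a small form.

**Lemma 3.5.** For every $u$ and $j\in J_u$, there is a quartic form $P_j$ with $\|P_j\|\le\delta^{-O(d)}$ and $P_j(z_l)=\mathbf 1\{l=j\}$ for all $l\in J_u$.

We also need each component to be visible in (1).

**Lemma 3.6.** There are absolute constants $K\ge10$ and $\gamma\in(0,1]$ such that every component has $|\mathrm{cum}_k(S_j)|\ge\gamma$ for some $10\le k\le K$.

Let $M\ge1$ be an absolute bound on $|\mathrm{cum}_k(S_j)|$ for $k\le K$. Fix $R=\delta^{-O(d)}$ that exceeds both the bound in Lemma 3.5 and $100sM\delta^{-K}/\gamma$. Suppose that all observed cumulants of order at most $K$ are estimated within $\varepsilon$, where

$$
\varepsilon\le R^{-18},\qquad\text{and put}\qquad \eta=R^9\varepsilon .
$$

Write $\widehat{\mathcal C}_{u,k}$ for the estimated map. A vector $\hat z$ *represents* $S_j$ if its support is $\mathrm{Aff}(S_j)$ and $\|\hat z/\hat z(u)-a_j/A_{uj}\|_\infty\le\eta$ for every $u$ in that support.

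**Definition 3.7 (Isolation condition).** Given a list of vectors, a set $U\subseteq\{1,\dots,p\}$ satisfies the isolation condition if there are an index $u$, an order $10\le k\le K$ and a quartic form $P$ such that:

1. $\|P\|\le R^2$ and $\widehat{\mathcal C}_{u,k}(P)\ge1/2$;
2. $|\widehat{\mathcal C}_{u,k}(PQx_i)|\le R^2\varepsilon$ for every quartic monomial $Q$ and every $i\notin U$;
3. $|P(\hat z/\hat z(u))|\le R^3\eta$ for every listed $\hat z$ with $\hat z(u)\ne0$.

For fixed $u$ and $k$, this is a linear program in the coefficients of $P$.

**Theorem 3.8.** Suppose that every listed vector represents a component.

(a) A set $U$ satisfies the isolation condition if and only if some unlisted component has $\mathrm{Aff}(S_j)\subseteq U$.

(b) Let $U$ be an inclusion-minimal such set, with solution $(u,k,P)$. Then the following vector represents an unlisted component:

$$
\hat z(i)=\widehat{\mathcal C}_{u,k}(P^2x_i)\quad(i\in U),\qquad \hat z(i)=0\quad(i\notin U). \tag{2}
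$$

The square in (2) prevents errors from accumulating. An earlier error $\eta$ enters the new estimate only through $\eta^2\le\varepsilon$, so the last component has the same error bound as the first.

### 3.3 From One Component to the Whole Model

**Algorithm 1: Estimating a peelable lvLiNGAM**

1. Estimate the moments of order at most $K$ by median of means, and convert them to cumulants. Start with an empty list.
2. While $\{1,\dots,p\}$ satisfies the isolation condition:
   - Set $U=\{1,\dots,p\}$. For $i=1,\dots,p$, delete $i$ if $U\setminus\{i\}$ still satisfies the condition.
   - Add the vector (2) to the list.
3. For each $i$, take the listed vector with the smallest support containing $i$, and scale its $i$th entry to one. Let these be the columns of $\widehat\Psi$, and put $\widehat{\mathbf B}=\mathbf I-\widehat\Psi^{-1}$.
4. For each remaining vector $\hat z_l$, choose $u_l$ in its support and put $\hat\lambda_l=(\mathbf I-\widehat{\mathbf B})\hat z_l/\hat z_l(u_l)$.
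5. Set entries of $\widehat{\mathbf B}$ and $\hat\lambda_l$ of modulus below $\delta/2$ to zero. Return the resulting graph.

Step 3 is the support argument of Salehkaleybar et al. (2020). Step 4 estimates $\lambda_l=\boldsymbol\Lambda_{\cdot l}/A_{u_ll}$, the latent coefficients up to scale.

**Theorem 3.9.** There is an absolute constant $C$ such that the following hold for every model in $\mathcal M(p,h,s,\delta)$ and every $0<\zeta\le1$, with probability at least $2/3$.

(a) From $\delta^{-Cd}\zeta^{-2}\log p$ samples, Algorithm 1 recovers the graph and estimates $\mathbf B$ and every $\lambda_l$ entrywise within $\zeta$.

(b) From $\delta^{-Ch}\zeta^{-2}\log p$ samples, its output and the estimated covariance give every column of $\boldsymbol\Lambda$, up to sign, with entrywise relative error at most $\zeta$.

### 3.4 Time Complexity Analysis

Different latent variables have different witness pairs, so there are at most $p^2$ components. Algorithm 1 therefore solves $O(p^4)$ linear programs, each with $O(p^4)$ variables and $O(p^5)$ constraints. The error bounds leave room to round the vectors (2) to precision $\varepsilon$. The running time is polynomial in $p$ and the sample size, with an absolute exponent.

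## 4. Lower Bounds

The bounds in this section apply to every estimator, including likelihood methods and independence tests. Following Anderson et al. (2014), we use Poisson sources smoothed by Gaussian noise. Moment matching is also standard (see Wu and Yang, 2020). The main difficulty is to obtain the cancellation while keeping a witness pair for every latent variable.

### 4.1 Causal Structure

**Theorem 4.1.** There are absolute constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$, $48\le s\le\delta^{-2}$ and $p\ge s^2$,

$$
N_{\rm str}\ge c\,\delta^{-cd}\log p .
$$

This holds even if the skeleton and all latent-to-observed edges are known, every edge between observed variables has coefficient one, $\boldsymbol\Lambda$ has full column rank, and every latent variable has at least three children, including a nested pure child.

Consider $X_1\to X_2$ and $X_2\to X_1$, both with coefficient one. The two models share the noise column $(1,1)$. Their other noise columns are $(0,1)$ and $(1,0)$, so it suffices to imitate these columns with latent variables.

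To imitate a column $q$, introduce a new observed coordinate $e$. Lagrange interpolation expresses the contribution of $q$ through those of $q+y_1e,\dots,q+y_ne$. We keep $q+y_1e$ as a latent variable, with the new coordinate as a witness. The other columns have no witnesses yet, so we imitate them recursively.

We choose the nodes so that the $i$th weight is at most $i^{-n}$ for $i\ge2$, where $n\asymp\log(1/\delta)$. Only $O(4^g)$ branches then have weight above $2^{-gn}$. Discarding the others leaves a model of size $O(4^g)$ with error $\delta^{\Omega(g)}$.

### 4.2 Causal Coefficients

Cai et al. (2023) fix the scale of a latent variable by its variance. Adding Gaussian noise to that variable changes only the covariance, and cumulants of higher order cannot detect the change. Here the cost keeps growing with every round.

**Theorem 4.2.** For $\delta\le1/10$, $s\ge7$, $h\ge3$ and $p\ge9h^2$,

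$$
N_{\rm coef}\ge c\,(5\delta)^{-(h-2)}\log p,
$$

where $c>0$ is absolute. Moreover, for $n\ge1$, $p=3n+3$, $h=2n+1$, $s=7$ and $\delta=1/10$,

$$
N_{\rm str}=O(\log p)\qquad\text{and}\qquad N_{\rm coef}\ge4^n/3 .
$$

These instances have no pure children. The exponential cost also occurs with nested pure children and full column rank.

**Proposition 4.3.** Restrict to the graph of Example 1, with $h=n+1$, $s=n+2$ and $\delta=1/(7\sqrt{n+2})$. Estimating the latent coefficients to relative error $1/10$ requires at least $3^{n-1}/(n+3)$ samples.

In contrast, Algorithm 1 finds that graph from $\exp(O(\log^2n))$ samples.

## 5. Discussion

With a pure child for every latent variable, polynomially many samples suffice. Theorem 4.1 shows that this guarantee cannot extend to nested pure children. Theorem 3.9 shows that the exponential loss in Example 1 is avoidable for the graph and for effects among observed variables. By Proposition 4.3, it is unavoidable for unit-variance latent coefficients.

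Our exponents match only up to absolute constants. These constants are large, and $K$ comes from a compactness argument. We do not claim that Algorithm 1 is practical in its present form. We also leave open whether cumulants of order at most four attain the same rate. Finally, our faithfulness assumption concerns total effects, whereas Cai et al. state theirs through conditional independence.

## 6. Conclusion

Each round of peeling multiplies the cost of learning the causal structure by a polynomial in $1/\delta$, until about $\log s$ rounds have passed. Further rounds change the exponent by at most a constant factor. For the scales of the latent variables, every round has a cost. Explicit constructions and one algorithm establish both rates.

## Appendix A. Proofs

We use two published results.

**Marcinkiewicz's theorem** (Marcinkiewicz, 1939). If $e^{Q(t)}$ is a characteristic function and $Q$ is a polynomial, then $\deg Q\le2$.

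**Median of means** (see Lugosi and Mendelson, 2019). The mean of a variable with variance at most $\sigma^2$ can be estimated within $t$, with failure probability $\beta\le1/2$, from $O((1+\sigma^2/t^2)\log(1/\beta))$ samples.

### A.1 Proof of Theorem 2.2

Put $D=\mathrm{diag}(c)$, and let $E$ be the largest absolute entry of $TDT^\top$. Sort the numbers $|c_j|$ as $t_1\ge\dots\ge t_n$. Put $t_{n+1}=0$ and $\mu_k=(t_1\cdots t_k)^{1/k}$.

Let $I$ index the $k$ largest values. Every entry of $T_{II}D_{II}T_{II}^\top$ has modulus at most $E+nt_{k+1}$. Since $T_{II}$ is triangular, the determinant of this product has modulus at least $\theta^{2k}\mu_k^k$. Hence $\theta^2\mu_k\le n(E+nt_{k+1})$, which gives

$$
\mu_k\le H\max\{E,t_{k+1}\},\qquad H=2n^2/\theta^2 .
$$

Let $k\ge1$ be the first index with $t_{k+1}\le E$. For $j<k$,

$$
\mu_{j+1}^{j+1}=\mu_j^jt_{j+1}\ge\mu_j^{j+1}/H .
$$

Therefore $t_1=\mu_1\le H^{1/2+\dots+1/k}\mu_k\le H^{1+\ln n}E$.

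For the other bound, write $T=\Delta(\mathbf I+W)$, where $\Delta$ is the diagonal of $T$. Then $W^r=0$, and $\|W\|_\infty\le n/\theta$ in the row-sum norm. The finite Neumann series gives $\|T^{-1}\|_\infty\le(2n/\theta)^r$. Since $D=T^{-1}(TDT^\top)T^{-\top}$, we obtain $t_1\le(2n/\theta)^{2r}E$. ∎

### A.2 Proof of Proposition 3.4

Let a latent variable $L$ have the pair $(X_u,X_v)$. Choose directed paths from $L$ to these two variables, with first observed vertices $X_{u'}$ and $X_{v'}$.

Suppose that $u'=v'$. The noise of $X_{u'}$ then affects both $X_u$ and $X_v$, so it precedes $L$. But $L$ affects everything that this noise affects, so $L$ also precedes it. This is a contradiction, and hence $u'\ne v'$. Any other common latent parent of $X_{u'}$ and $X_{v'}$ affects $X_u$ and $X_v$, so it precedes $L$. This proves (a).

Two shared components with the same affected set would each precede the other. The remaining components are noises with distinct singleton sets. This proves (b). ∎

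### A.3 Proof of Lemma 3.5

Put $\ell_i(x)=((\mathbf I-\mathbf B)x)_i$. Each variable has at most $s-1$ observed parents, so $\|\ell_i\|\le s/\delta$. The value $\ell_i(a_l)$ is the $(i,l)$ entry of $[\boldsymbol\Lambda\ \boldsymbol\Gamma]$. It is zero or has modulus in $[\delta,1/\delta]$.

For a latent component $j$ with witnesses $X_i,X_{i'}$, put $q_j=\delta^2\ell_i\ell_{i'}$. For the noise of $X_i$, put $q_j=\delta^2\ell_i^2$ and assign it to round $h+1$. In both cases $\|q_j\|\le s^2$.

Order $J_u$ by rounds. The matrix $T=(q_j(a_l))_{j,l\in J_u}$ satisfies Theorem 2.2 with $n\le s$, $\theta=\delta^4$ and $r\le h+1$. Thus the linear functional $T\,\mathrm{diag}(c)T^\top\mapsto c_j$ has norm $\delta^{-O(d)}$ with respect to the largest absolute entry.

By the Hahn–Banach theorem, there are numbers $g_{ab}$ with $\sum|g_{ab}|\le\delta^{-O(d)}$ such that

$$
c_j=\sum_{a,b}g_{ab}\sum_{l\in J_u}c_l\,q_a(a_l)q_b(a_l)\qquad\text{for all }c .
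$$

Take $P_j=A_{uj}^4\sum_{a,b}g_{ab}q_aq_b$, and use $|A_{uj}|\le1$. ∎

### A.4 Proof of Lemma 3.6

Otherwise, there are standardized variables $S^{(n)}$ satisfying Assumption 3.3 with $|\mathrm{cum}_k(S^{(n)})|<1/n$ for $10\le k\le n$. Moments of each order are uniformly bounded. A subsequence therefore converges in law, together with all its moments, to a variable $S$.

The limit has a nonzero fourth cumulant, and its cumulants vanish from order ten on. Its moments are thus the derivatives at zero of an entire function $e^{Q(z)}$, where $Q$ is a polynomial of degree at least four. Summing the even moments shows that $\mathbb E\cosh(tS)<\infty$ for every $t$. Hence $e^{Q(it)}$ is its characteristic function. This contradicts Marcinkiewicz's theorem. ∎

### A.5 Proof of Theorem 3.8

We omit the subscripts $u,k$. The nonzero entries of $z_l$ have modulus in $[\delta,1/\delta]$, and $|c_l|\le M$. Also $|\widehat{\mathcal C}(f)-\mathcal C(f)|\le\varepsilon\|f\|$.

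A quartic form $P$ is $32\delta^{-3}\|P\|$-Lipschitz in the sup norm on $[-2/\delta,2/\delta]^p$. So if $\|P\|\le R^2$ and $\hat z$ represents $S_l$ with $l\in J_u$, then

$$
|P(\hat z/\hat z(u))-P(z_l)|\le R^3\eta. \tag{3}
$$

*The "if" part of (a).* Let $S_j$ be unlisted with $\mathrm{Aff}(S_j)\subseteq U$. Choose $u\in\mathrm{Aff}(S_j)$, and choose $k$ by Lemma 3.6. Then $|c_j|\ge\gamma\delta^K\ge1/R$.

The form $P=P_j/c_j$ has $\|P\|\le R^2$ and $\mathcal C(P)=1$, which gives condition 1. For $i\notin U$ we have $\mathcal C(PQx_i)=Q(z_j)z_j(i)=0$, which gives condition 2. Condition 3 follows from (3).

*The "only if" part of (a).* Let $(u,k,P)$ be a solution. Suppose that $l\in J_u$ affects some $i\notin U$. Condition 2 gives $|\mathcal C(PQx_i)|\le2R^2\varepsilon$ for each quartic monomial $Q$. Summing with the coefficients of $P_l$ gives

$$
|c_lP(z_l)z_l(i)|=|\mathcal C(PP_lx_i)|\le2R^3\varepsilon,\qquad\text{so}\qquad |c_lP(z_l)|\le R^4\varepsilon. \tag{4}
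$$

If $l\in J_u$ is listed, condition 3 and (3) give

$$
|P(z_l)|\le2R^3\eta. \tag{5}
$$

Together, these two kinds of components contribute at most $R^5\eta\le R^{-4}$ to $\mathcal C(P)$. But $\mathcal C(P)\ge1/2-R^2\varepsilon$. The unlisted components whose affected sets lie in $U$ therefore contribute at least $1/4$, so one exists.

*Part (b).* By minimality and (a), each such component has affected set exactly $U$. By Assumption 3.1(b), there is only one, say $S_j$. Thus $j\in J_u$ and $c_jP(z_j)\ge1/4$. The number $\alpha=c_jP(z_j)^2$ satisfies $|\alpha|\ge1/(16M)\ge1/R$.

Consider the other terms of $\mathcal C(P^2x_i)$. Since $|P(z_l)|\le R^2\delta^{-4}$, a term covered by (4) is at most $R^6\delta^{-5}\varepsilon$. Since $\eta^2\le\varepsilon$, a term covered by (5) is at most $4MR^6\delta^{-1}\varepsilon$. There are at most $s$ terms, and estimation adds at most $R^4\varepsilon$. Therefore

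$$
\|\hat z-\alpha z_j\|_\infty\le R^7\varepsilon,\qquad \|\hat z/\alpha-z_j\|_\infty\le R^8\varepsilon<\delta/2 .
$$

The support of $\hat z$ is thus $U$. After division by any coordinate in $U$, the error is at most $4\delta^{-3}R^8\varepsilon\le\eta$. ∎

### A.6 Proof of Theorem 3.9

Minkowski's inequality gives $\|X_i\|_{2K}=O(\sqrt s)=O(1/\delta)$. There are at most $Kp^K$ moments of order at most $K$, and the cumulants are fixed polynomials in them. By median of means and a union bound, $\delta^{-O(1)}\varepsilon^{-2}\log p$ samples estimate all these cumulants within $\varepsilon$, with probability at least $2/3$. We work on this event.

*(a)* Take $\varepsilon=R^{-18}\zeta$. By Theorem 3.8(a), the isolation condition is monotone in $U$, so each deletion pass ends at a minimal set. By induction and Theorem 3.8(b), Step 2 lists exactly one representative of each component.

Any other component affecting $X_i$ affects everything that the noise of $X_i$ affects, and strictly more by Assumption 3.1(b). Step 3 therefore selects the noises. With $\Psi=(\mathbf I-\mathbf B)^{-1}$, the row-sum norms satisfy $\|\widehat\Psi-\Psi\|_\infty\le s\eta$ and $\|\Psi^{-1}\|_\infty\le s/\delta$. The Neumann series gives

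$$
\|\widehat{\mathbf B}-\mathbf B\|_\infty\le2s^3\eta/\delta^2\le R\eta,\qquad \|\hat\lambda_l-\lambda_l\|_\infty\le5s^3\eta/\delta^3\le R\eta .
$$

We have $R\eta<\min\{\zeta,\delta/2\}$, and all nonzero entries of $\mathbf B$ and $\lambda_l$ have modulus at least $\delta$. Thresholding therefore recovers the graph.

*(b)* Put $v_l=A_{u_ll}^2\in[\delta^2,1]$, so that $\boldsymbol\Lambda_{\cdot l}=\pm\sqrt{v_l}\,\lambda_l$. The matrix

$$
\Omega=(\mathbf I-\mathbf B)\,\mathrm{Cov}(\mathbf X)\,(\mathbf I-\mathbf B)^\top=\sum_lv_l\lambda_l\lambda_l^\top+\boldsymbol\Gamma^2
$$

is estimated entrywise within $R^2\eta$. If $X_a,X_b$ are the witnesses of $L_l$, then

$$
v_l=\frac{\Omega_{ab}-\sum_{j\ne l}v_j\lambda_j(a)\lambda_j(b)}{\lambda_l(a)\lambda_l(b)} .
$$

The sum has at most $s$ nonzero terms, all from earlier rounds. Valid rounds and witnesses are found from the graph by peeling every available latent variable at each round.

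Apply the formula round by round, clipping each estimate to $[0,1]$. Nonzero entries of $\lambda_j$ have modulus in $[\delta,\delta^{-2}]$. The largest error $E_t$ through round $t$ therefore satisfies $E_t\le\delta^{-O(1)}(E_{t-1}+R^2\eta)$. Since $d\le h$, we obtain $E_h\le\delta^{-O(h)}\varepsilon$. Taking $\varepsilon=\delta^{C'h}\zeta$ for a large absolute $C'$ proves (b). ∎

### A.7 Proof of Theorem 4.1

We begin with two lemmas. Let $S(\sigma^2,r)$ be a centered Gaussian variable of variance $\sigma^2$ plus the difference of two Poisson variables of mean $r/2$, all independent. Its variance is $\sigma^2+r$ and its fourth cumulant is $r$.

**Lemma A.1.** If $\sigma^2+r\ge1$ and $r/(\sigma^2+r)^2\ge1/100$, the standardized version $\bar S$ of $S(\sigma^2,r)$ satisfies Assumption 3.3.

*Proof.* For $|t|\le1$, the log moment generating function is

$$
\sigma^2t^2/2+r(\cosh t-1)\le(\cosh1-1)(\sigma^2+r)t^2 .
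$$

Thus $\mathbb E\cosh\bar S<2$, and $\mathbb E\bar S^k\le k!$ for even $k$. ∎

**Lemma A.2.** Suppose that two models in $\mathcal M(p_0,h,s,\delta)$ have total variation distance at most $\tau\le1/2$, and that no output is correct for both. For $p\ge p_0^2$, the same task on $p$ variables requires $\Omega(\tau^{-1}\log p)$ samples.

*Proof.* Form $b=\lfloor p/p_0\rfloor$ independent blocks, each chosen uniformly from the two models. Pad with isolated variables. A correct output determines all $b$ choices.

With $N$ samples, the two laws of a block have common mass at least $(1-\tau)^N$. The Bayes success probability is therefore at most $(1-(1-\tau)^N/2)^b$. If this is at least $2/3$, then $b(1-\tau)^N\le1$, so $N\ge(\ln b)/(2\tau)$. Finally, $b\ge\lfloor\sqrt p\rfloor$. ∎

For the construction, set

$$
n=\lfloor\tfrac17\log_2(1/\delta)\rfloor,\qquad g=\min\{h,\ n,\ \lfloor\log_4(s/12)\rfloor\},
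$$

and choose $\delta_0$ so that $n\ge40$. Since $48\le s\le\delta^{-2}$, we have $g\ge1$ and $g=\Omega(d)$.

**Step 1: Interpolation nodes.** For $1\le i\le n$, put

$$
y_i=4^{i-n-1}e^{-2n/i},\qquad w_i=\prod_{l\ne i}\frac{y_l}{y_l-y_i}.
$$

The $w_i$ are the Lagrange weights for evaluation at zero. We have $2^{-5n}\le y_i\le1/4$ and $\prod_iy_i\le2^{-n^2}$.

For $l<i$ we have $y_l/y_i\le4^{l-i}$. Also $\prod_{k\ge1}(1-4^{-k})^{-1}\le3/2$. Hence $|w_1|\le3/2$, and for $i\ge2$,

$$
|w_i|\le\frac94\prod_{l<i}\frac{y_l}{y_i}\le\exp\Big(-2n\sum_{l<i}\Big(\frac1l-\frac1i\Big)\Big)=\exp\Big(-2n\sum_{l=2}^i\frac1l\Big)\le i^{-n}. \tag{6}
$$

**Step 2: The trees.** A *word* is $v=(\sigma;i_1,\dots,i_t)$ with $\sigma\in\{1,2\}$, $t\ge1$, $i_1\in\{1,\dots,n\}$ and $i_2,\dots,i_t\in\{2,\dots,n\}$. Put $\rho(v)=i_1\cdots i_t$ and $w(v)=w_{i_1}\cdots w_{i_t}$. By (6), $|w(v)|\le\frac32\rho(v)^{-n}$.

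Let $V_\sigma$ consist of the words that start with $\sigma$ and have $\rho(v)<2^g$. Put $V=V_1\cup V_2$. This set is closed under prefixes, and its words have length $t\le g$. Since $\sum_{i\ge2}i^{-2}\le2/3$,

$$
|V_\sigma|\le4^g\sum_{v\in V_\sigma}\rho(v)^{-2}\le4^g\cdot\tfrac53\sum_{t\ge0}(\tfrac23)^t=5\cdot4^g .
$$

The observed variables are $X_1,X_2$ and $Z_v$ for $v\in V$, with coordinate vectors $e_1,e_2,e_v$. Define

$$
q_{(\sigma;i)}=e_\sigma+y_ie_{3-\sigma}\quad(1\le i\le n),
$$

and, for $v\in V$,

$$
a_v=q_v+y_1e_v,\qquad q_{vi}=q_v+y_ie_v\quad(2\le i\le n).
$$

**Step 3: The two models.** A component has *rate* $r$ if its law is that of $S(r,r)$. Model $\sigma$ has the edge $X_\sigma\to X_{3-\sigma}$ with coefficient one. Its mixing columns are as follows.

- The noise columns are $e_1+e_2$, $e_{3-\sigma}$ and all $e_v$. Each has rate $3$.
- For $v\in V$, the latent variable $L_v$ has column $a_v$. Its rate is $8+3w_1w(v)$ if $v\in V_\sigma$, and $8$ otherwise.

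All rates lie in $[1,15]$, so Lemma A.1 applies. The direct coefficient of $L_v$ on $X_{3-\sigma}$ is $\pm(1-y_{i_1})$. Its children are $X_1$, $X_2$ and the $Z_u$ for prefixes $u$ of $v$, including $v$ itself. All components have distinct affected sets.

Assign words of length $t$ to round $g+1-t$. Every latent parent of $Z_v$ other than $L_v$ is indexed by a longer word. Hence $Z_v$ is a nested pure child, $(Z_v,X_1)$ is a witness pair, and $\boldsymbol\Lambda$ has full column rank.

Each observed variable is affected by at most $|V|+2\le12\cdot4^g\le s$ components, and has variance at most $360\cdot4^g$. Standardize the components and divide all observed variables by $19\cdot2^g$. Every nonzero entry of $\mathbf A$ and $\boldsymbol\Lambda$ then has modulus at most one and at least

$$
2^{-5n}/(19\cdot2^g)\ge2^{-7n}\ge\delta .
$$

Both models therefore satisfy Assumptions 3.1–3.3. Rescaling preserves total variation, so we continue in the original units.

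**Step 4: Reduction to a linear estimate.** Put $\psi(t)=-t^2/2+\cos t-1$. Let $\nu_\sigma$ be the measure that gives each column of Model $\sigma$ a mass equal to its rate. The characteristic function of that model is $\exp\int\psi(a^\top t)\,d\nu_\sigma(a)$.

Let $\varphi$ be the standard Gaussian density on the observed space, and define

$$
F(a)=\tfrac12\partial_a^2\varphi+\tfrac12\varphi(\cdot+a)+\tfrac12\varphi(\cdot-a)-\varphi .
$$

Its Fourier transform is $\psi(a^\top t)e^{-|t|^2/2}$, and $\|F(a)\|_1\le2+|a|^2$.

The noise columns alone give $\int aa^\top d\nu_\sigma\succeq\frac32(3-\sqrt5)\mathbf I\succeq\mathbf I$. Along the segment from $\nu_2$ to $\nu_1$, each characteristic function is therefore $e^{-|t|^2/2}$ times another characteristic function. Differentiate along this segment and integrate. The difference of the two densities is then $\int F\,d(\nu_1-\nu_2)$ convolved with a probability measure. Consequently,

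$$
\mathrm{TV}\le\tfrac12\Big\|\int F\,d(\nu_1-\nu_2)\Big\|_1\le\tfrac32\sum_{\sigma=1}^2\Big\|F(e_\sigma)-\sum_{v\in V_\sigma}w_1w(v)F(a_v)\Big\|_1. \tag{7}
$$

**Step 5: Recursive cancellation.** Fix $q$ and a unit vector $e$. The term $\partial_{q+ye}^2\varphi$ is quadratic in $y$. The $n$th derivative of $y\mapsto F(q+ye)$ therefore has $L^1$ norm at most $\|\partial_e^n\varphi\|_1\le\sqrt{n!}$. The last inequality follows from the $L^2$ norm of the Hermite polynomial.

By the Hermite–Genocchi formula, the interpolation error at zero is $\pm\prod_iy_i$ times an average of this derivative divided by $n!$. Thus

$$
\Big\|F(q)-\sum_{i=1}^nw_iF(q+y_ie)\Big\|_1\le2^{-n^2}. \tag{8}
$$

Apply (8) to $F(e_\sigma)$ in direction $e_{3-\sigma}$. Then, in order of increasing length, apply it to each $F(q_v)$ with $v\in V_\sigma$, in direction $e_v$. This replaces $w(v)F(q_v)$ by

$$
w_1w(v)F(a_v)+\sum_{i\ge2}w(vi)F(q_{vi}).
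$$

There are at most $6\cdot4^g$ applications, each with error at most $\frac32\,2^{-n^2}\le\frac32\,2^{-gn}$.

Besides the sum in (7), at most $6n4^g$ terms $w(v)F(q_v)$ remain, all with $\rho(v)\ge2^g$. Each has $|w(v)|\le\frac32\,2^{-gn}$ and $\|F(q_v)\|_1\le3+(g+1)/16\le n$. Each norm on the right of (7) is therefore at most $10n^24^g2^{-gn}$. Since $n\ge40$,

$$
\mathrm{TV}\le30n^24^g2^{-gn}\le2^{-gn/2}=\delta^{\Omega(d)}.
$$

The two models have at most $s$ observed variables, and their graphs differ in the direction of one edge. Lemma A.2 completes the proof. ∎

### A.8 Proof of Theorem 4.2

For $x=b^\top\Sigma^{-1}b$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma+bb^\top)$ from $\mathcal N(0,\Sigma)$ is $(x-\ln(1+x))/2\le x^2/4$. Pinsker's inequality gives

$$
\mathrm{TV}\big(\mathcal N(0,\Sigma+bb^\top),\mathcal N(0,\Sigma)\big)\le b^\top\Sigma^{-1}b/\sqrt8. \tag{9}
$$

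Put $n=\lfloor(h-1)/2\rfloor$ and $\theta=5\delta\le1/2$. Take observed variables $X_{t,i}$ for $0\le t\le n$ and $i\in\{1,2,3\}$, with no edges among them. Write $e_{t,i}$ for their coordinate vectors, which are also the noise columns, and put $\mathbf 1_t=\sum_ie_{t,i}$. The latent columns are $\mathbf 1_0$ and, for $0\le t<n$,

$$
b_{t,i}=\mathbf 1_t-e_{t,i}+\theta e_{t+1,i},\qquad b'_{t,i}=e_{t,i}+\theta(\mathbf 1_{t+1}-e_{t+1,i}).
$$

Their supports are distinct triples, and each variable is affected by at most seven components.

Use the $2n+1$ rounds $b'_{n-1,\cdot},\,b_{n-1,\cdot},\dots,b'_{0,\cdot},\,b_{0,\cdot},\,\mathbf 1_0$. The witnesses are as follows.

- For $b'_{t,i}$, take its two children in layer $t+1$. Their only other possible common parent is $b_{t+1,i}$.
- For $b_{t,i}$, take $X_{t,j}$ and $X_{t+1,i}$ with $j\ne i$. Their only other common parent is $b'_{t,j}$.
- For $\mathbf 1_0$, take any two of its children.

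Expanding the products gives

$$
\sum_{i=1}^3\big(b_{t,i}b_{t,i}^\top-b'_{t,i}b_{t,i}'^\top\big)=\mathbf 1_t\mathbf 1_t^\top-\theta^2\mathbf 1_{t+1}\mathbf 1_{t+1}^\top. \tag{10}
$$

In the first model, every component is $S(4,3)$. In the second, change the Gaussian variance by $-3$ for $\mathbf 1_0$, by $3\theta^{2t}$ for $b_{t,i}$, and by $-3\theta^{2t}$ for $b'_{t,i}$.

The Poisson parts of the two models agree. By (10), their Gaussian covariances differ by $3\theta^{2n}\mathbf 1_n\mathbf 1_n^\top$, and both are at least $4\mathbf I$. By (9), the models are within total variation $\theta^{2n}$.

All component variances lie in $[4,10]$, so Lemma A.1 applies. Standardize the components and divide the observed variables by $9$. The observed variances are then at most one, and the nonzero coefficients are at least $2\theta/9\ge\delta$. Both models belong to the class.

The latent variable with column $\mathbf 1_0$ has coefficients $\sqrt7/9$ in one model and $2/9$ in the other. No estimate has relative error at most $1/10$ for both. Lemma A.2 and $2n\ge h-2$ prove the first claim.

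For the second claim, use one block with $\theta=1/2$. Success probability $2/3$ requires $N\theta^{2n}\ge1/3$. The bound on $N_{\rm str}$ is Theorem 3.9(a). ∎

### A.9 Proof of Proposition 4.3

With the notation of Example 1, expansion gives

$$
q_{t-1}q_{t-1}^\top=\tfrac43a_ta_t^\top+\tfrac14e_te_t^\top-\tfrac13q_tq_t^\top .
$$

Iterating this identity yields

$$
a_0a_0^\top=\sum_{t=1}^n(-\tfrac13)^{t-1}\big(\tfrac43a_ta_t^\top+\tfrac14e_te_t^\top\big)+(-\tfrac13)^nq_nq_n^\top .
$$

Let every component in the first model be $S(4,3)$. In the second, change the Gaussian variance by $-3$ for $L_0$, by $4(-1/3)^{t-1}$ for $L_t$, and by $\frac34(-1/3)^{t-1}$ for the noise of $Z_t$. The Gaussian covariances are at least $3\mathbf I$ and differ by $\pm3^{1-n}q_nq_n^\top$. Since $|q_n|^2=n+3$, inequality (9) gives $\mathrm{TV}\le(n+3)3^{-n}$.

All component variances lie in $[4,11]$, so Lemma A.1 applies. After standardizing the components and dividing the observed variables by $\sqrt{11(n+2)}$, both models satisfy the assumptions with the stated parameters. The coefficients of $L_0$ differ by the factor $\sqrt7/2>1.1/0.9$. A successful estimator therefore distinguishes the models, which requires $N(n+3)3^{-n}\ge1/3$. ∎
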